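# The Worst-Case Size of Minimal Solutions for Induction from Possibilistic Stable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Wang, Huang and Wang showed that $m$ pairwise incomparable possibilistic interpretations over $n$ atoms are always the stable models of a possibilistic normal program with at most $mn$ rules. This paper studies how far that bound can be improved for tasks without background knowledge, when no new atoms are allowed and rules are counted regardless of their length. Let $m=\Theta(n^a)$ for a fixed $a>0$, and let $q$ be the number of weights. For every $q\ge2$ we determine the worst-case size of a minimal solution up to a constant factor: it is $\Theta(mn\min\{1,\log q/\log n\})$ for $a<1$ and $\Theta(mn)$ for $a\ge1$. For ordinary programs ($q=1$), the worst case is $\Theta(mn)$ if and only if $a$ is an integer. For every other $a$ it lies between $\Omega(mn/\log^2 n)$ and $O(mn\log\log n/\log n)$.

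## 1 Introduction

Possibilistic logic programs (Nicolas et al. 2006) extend programs under stable models (Gelfond and Lifschitz 1988) by attaching a weight to each rule. Hu et al. (2025) introduced the task of inducing such a program from examples of its stable models. Their algorithm ILPSM memorises the positive examples, with one rule for each atom of each example. Their algorithm ILPSMmin searches for a solution with the fewest rules, starting from the bound $|E^+|\cdot|\mathcal A|+|E^-|$. We ask how much this search is guaranteed to save.

The following example shows that the answer can depend on the weights.

**Example 1.1.** Take atoms $t_1,\dots,t_m,p_1,\dots,p_m$, and let the example $I_i$ contain every atom except $t_i$. If all weights are 1, then $m$ facts derive the atoms $p_j$.

Now raise the weight of $p_j$ to 2 in every example except $I_j$. A rule that derives $p_j$ with weight 2 in two examples has no negative literal, and its positive body contains only atoms $p_l$ with $l\ne j$. It would therefore derive $p_j$ with weight 2 in $I_j$ too. So the atoms $p_j$ now need at least $m(m-1)$ rules.

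Let $R(n,m,q)$ be the largest size of a minimal solution over solvable tasks with $n$ atoms, $q$ weights, at most $m$ positive examples, and no background or negative examples. For $m=\Theta(n^a)$ we obtain the following bounds on $R(n,m,q)/(mn)$.

| | $0<a<1$ | $a=1,2,3,\dots$ | non-integer $a>1$ |
|---|---|---|---|
| $q\ge2$ | $\Theta(\min\{1,\log q/\log n\})$ | $\Theta(1)$ | $1-o(1)$ |
| $q=1$ | $\Omega(1/\log^2n)$ and $O(1/\log n)$ | $\Theta(1)$ | $\Omega(1/\log^2n)$ and $O(\log\log n/\log n)$ |

The contributions are the following.

- For $a<1$ we give a polynomial-time construction that shares rules between examples. For every $q\geq2$ we show that its worst-case size is optimal up to a constant factor. In particular, $n^\varepsilon$ weights remove all asymptotic savings.
- For $a>1$, two weights suffice to make memorisation optimal in the worst case up to a factor $1+o(1)$.
- For ordinary programs with polynomially bounded $m\to\infty$, the bound $mn$ has the right order exactly when $m$ stays within a constant factor of a positive integer power of $n$. Thus it is tight for $n$ examples and for $n^2$ examples, but not for $n^{3/2}$.

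The lower bounds use no negative examples. The upper bounds give programs with exactly the prescribed stable models, so they hold for any negative examples disjoint from the positive ones.

Section 2 fixes notation, and Section 3 presents the sharing construction. Section 4 proves lower bounds, and Section 5 treats ordinary programs. Sections 6 and 7 discuss related work and the remaining gaps. The proofs are in the appendix.

## 2 Preliminaries

### 2.1 Possibilistic stable models

Let $\mathcal A$ be a set of $n$ atoms. Only the order of the weights matters, so we take them to be $1,\dots,q$. A *possibilistic interpretation* is a map $I:\mathcal A\to\{0,\dots,q\}$, where $I(p)=0$ means that $p$ is absent. Its *support* is $\operatorname{supp}I=\{p:I(p)>0\}$. For $q=1$ we identify $I$ with its support. Logarithms are binary unless written $\ln$, and $\triangle$ denotes symmetric difference.

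A *program* is a finite set of rules $\rho=(p\leftarrow B^+,\mathit{not}\,B^-,\ \alpha)$ over $\mathcal A$, with $1\le\alpha\le q$. The *value* $v(\rho,I)$ is 0 if $B^-$ meets $\operatorname{supp}I$. Otherwise
$$v(\rho,I)=\min\big(\{\alpha\}\cup\{I(b):b\in B^+\}\big).$$
We write $\mathit{PSM}(H)$ for the set of possibilistic stable models of $H$. We need two facts about it, the first of which is restated in terms of values.

**Proposition 2.1 (Hu et al. 2025, Theorem 4.1).** *$I\in\mathit{PSM}(H)$ if and only if*

*(c1) $v(\rho,I)\le I(p)$ for every $\rho\in H$, where $p$ is the head of $\rho$; and*

*(c2) $\operatorname{supp}I$ can be ordered so that each of its atoms $p$ is the head of some $\rho\in H$ with $v(\rho,I)=I(p)$ whose positive body contains only earlier atoms.*

A set of interpretations is *incomparable* if no member's support is contained in the support of another member.

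**Proposition 2.2 (Hu et al. 2025, Proposition 3.1).** *$\mathit{PSM}(H)$ is incomparable for every program $H$.*

### 2.2 The size of minimal solutions

Throughout, $E$ is a nonempty incomparable set of positive examples. Let $\mathit{opt}(E)$ be the least $|H|$ with $E\subseteq\mathit{PSM}(H)$. Let $\mathit{opt}^*(E)$ be the least $|H|$ with $E=\mathit{PSM}(H)$, which corresponds to the complete tasks of Hu et al. For any set $E^-$ of negative examples disjoint from $E$, the size of a minimal solution of $\langle\emptyset,E,E^-\rangle$ lies between these two numbers.

Their maxima over $|E|\le m$ are denoted by $R(n,m,q)$ and $R^*(n,m,q)$.

A rule is *sound* if it satisfies the inequality in (c1) for every example. An *entry* is a pair $(I,p)$ with $I\in E$ and $I(p)>0$. A rule *serves* this entry if its head is $p$, its positive body omits $p$, and its value in $I$ is $I(p)$. By Proposition 2.1, every solution consists of sound rules and serves every entry.

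The *private rule* of $(I,p)$ is
$$(p\leftarrow\mathit{not}\,(\mathcal A\setminus\operatorname{supp}I),\ I(p)).$$
It has value 0 in all other examples, so it is sound. The private rules form the program $\mathit{PPE}(E)$ of Hu et al., which shows that $R\le R^*\le mn$.

## 3 Sharing Rules Between Examples

We build solutions for small groups of examples and then take their union.

**Definition 3.1 (Cover).** A *cover* of $S\subseteq E$ is a set of sound rules that satisfies (c2) for every $I\in S$, and in which every rule is private or has a nonempty positive body.

**Lemma 3.1 (Union of covers).** *If $E$ is partitioned and $H$ is the union of covers of the parts, then $\mathit{PSM}(H)=E$.*

A single example has a cover with at most $n$ rules. A whole group can be almost as cheap, provided that few other examples have to be distinguished from it.

A *cell* $C$ is a consistent set of literals $p$ and $\mathit{not}\,p$. Let $E[C]$ be the set of examples whose supports satisfy $C$. Two atoms are in the same *$S$-class* if each member of $S$ gives them equal weights.

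**Lemma 3.2 (Size of a cover).** *Let $\emptyset\ne S\subseteq E[C]$, where $q=1$ or $C=\emptyset$. Then $S$ has a cover with at most*
$$n+|S|\Big(|C|+\sum_\Gamma\min\{|\Gamma|,|E[C]|\}\Big)\tag{1}$$
*rules, where $\Gamma$ ranges over the $S$-classes.*

Taking arbitrary groups of $k$ examples and $C=\emptyset$ gives a first improvement.

**Proposition 3.1 (Upper bound for few examples).** *If $k\ge1$ is an integer with $(2q+2)^k\le n/m$, then $R^*(n,m,q)\le2n\lceil m/k\rceil$. A program within this bound can be computed in polynomial time.*

## 4 Lower Bounds for Minimal Solutions

### 4.1 Blocking examples

One positive example can prevent other positive examples from sharing a rule.

**Lemma 4.1 (Blocking).** *Let $\emptyset\ne S\subseteq E$, $L\in E$ and $p\in\mathcal A$. Suppose that*

*(b1) $L(p)<I(p)$ for all $I\in S$;*

*(b2) every atom absent from all members of $S$ is absent from $L$; and*

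*(b3) every atom $b\ne p$ with $I(b)\ge I(p)$ for all $I\in S$ has $L(b)>L(p)$.*

*Then no sound rule serves $(I,p)$ for all $I\in S$.*

**Proposition 4.1 (Layers).** *Let $1\le r<\nu\le n$. Let $E$ consist of all $(\nu-r)$-subsets of a set of $\nu$ atoms, with all weights 1. Then, for every $q$,*
$$\mathit{opt}(E)=\binom\nu r(\nu-r).$$

### 4.2 Tasks with at least two weights

With two weights, the examples can be made incomparable by atoms of weight 1. Such atoms cannot occur positively in a rule that derives a larger weight. The next lemma also makes their negations useless for sharing.

For functions $f_1,\dots,f_s:P\to\{1,\dots,q\}$ and a set $S$ of indices, put
$$\mathit{Dom}(S,p)=\{b\in P:f_i(b)\ge f_i(p)\text{ for all }i\in S\}.$$
A set $Z\subseteq P$ *isolates* $(S,p)$ if $Z\cap\mathit{Dom}(S,p)=\{p\}$.

**Lemma 4.2 (From isolating sets to tasks).** *Fix an integer $d\ge2$, and let $q\ge2$. Let $f_1,\dots,f_s$ be as above and $Z_1,\dots,Z_\ell\subseteq P$, with $s\le n^{d/2}$ and $\ell\le n$. Using $O(\sqrt n)$ atoms besides $P$, one can form an incomparable set of $s+d\ell$ examples that includes extensions $I_1,\dots,I_s$ of $f_1,\dots,f_s$ and has the following property.*

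*If $|S|\ge2$, $f_i(p)\ge2$ for all $i\in S$, and some $Z_c$ isolates $(S,p)$, then no sound rule serves $(I_i,p)$ for all $i\in S$.*

When examples are plentiful, we can afford to use all singletons as isolating sets.

**Proposition 4.2 (Many examples).** *Fix an integer $d\ge2$. If $q\ge2$ and $dn<m\le n^{d/2}$, then*
$$R(n,m,q)\ge(m-dn)(n-O(\sqrt n)).$$

When $m$ is much smaller than $n$, each isolating set must work for many atoms. We then take the atoms to be tuples, with each coordinate determining one binary digit of a weight. The isolating sets are random Cartesian products.

**Proposition 4.3 (Few examples).** *Fix $0<a<1$ and let $m=\Theta(n^a)$. Uniformly in $q\ge2$,*
$$R(n,m,q)=\Omega\big(mn\min\{1,\log q/\log n\}\big).$$

These propositions match the upper bounds.

**Theorem 4.1 (Worst case with at least two weights).** *Fix $a>0$. Let $m=\Theta(n^a)$ and $q=q(n)\ge2$. Then $R(n,m,q)$ and $R^*(n,m,q)$ are both*

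1. *$\Theta(mn\min\{1,\log q/\log n\})$ if $a<1$;*
2. *$\Theta(mn)$ if $a=1$;*
3. *$(1-o(1))mn$ if $a>1$.*

## 5 The Special Case of Ordinary Programs

For $q=1$, Proposition 4.1 gives tasks that need $\Omega(mn)$ rules whenever $m=\Theta(n^r)$ for a positive integer $r$. The main result of this section is that no such tasks exist well between consecutive powers of $n$.

**Theorem 5.1 (Savings between powers).** *For every integer $r\ge0$ there is a constant $D$ with the following property. If $k\ge D$ is an integer such that*
$$k^{Dk}\le n\qquad\text{and}\qquad k^Dn^r\le m\le n^{r+1}/k^D,$$
*then $R^*(n,m,1)\le7mn/k$.*

The proof shows that examples which resist sharing must contain large pieces of layers, in the following sense.

**Definition 5.1 (Star).** A *$(j,t)$-star* consists of a *centre* $X\subseteq\mathcal A$, exactly $\lceil n^j/t\rceil$ distinct $j$-sets $T\subseteq\mathcal A$ called *labels*, and distinct examples $I_T$ such that
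$$T\subseteq I_T\triangle X\qquad\text{and}\qquad|I_T\triangle X|\le t.$$
Stars are *disjoint* if they have no example in common.

Informally, the members of one star may block each other. But members of different stars with the same label can share rules, unless they are surrounded by about $n^{j+1}$ examples. In that event we find a star with labels of size $j+1$. Repeating this argument shows that a family with substantially more than $n^r$ examples either permits sharing or has nearly $n^{r+1}$ examples.

Random examples limit the possible savings.

**Proposition 5.1 (Random examples).** *If $2\le m\le n^{O(1)}$, then $R(n,m,1)=\Omega(mn/(\log m\log n))$.*

**Corollary 5.1 (Integer and non-integer exponents).** *Fix $a>0$ and let $m=\Theta(n^a)$. If $a$ is an integer, then $R(n,m,1)$ and $R^*(n,m,1)$ are $\Theta(mn)$. Otherwise both are $\Omega(mn/\log^2n)$ and $O(mn\log\log n/\log n)$. For $a<1$ they are $O(mn/\log n)$.*

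For a fixed number of weights, the thresholds can be located up to constant factors in $m$.

**Corollary 5.2 (When memorisation has the optimal order).** *Fix $q$, and let $m=m(n)\to\infty$ with $m\le n^{O(1)}$. The following statements hold for both $R$ and $R^*$.*

1. *For $q=1$, the worst case is $\Theta(mn)$ if and only if $\min_{r=1,2,\dots}\max\{m/n^r,\ n^r/m\}$ is bounded.*
2. *For $q\ge2$, the worst case is $\Theta(mn)$ if and only if $m=\Omega(n)$.*

## 6 Related Work

### 6.1 Programs with prescribed stable models

Cholewiński and Truszczyński (1999, Theorem 2.4) represent every finite antichain $\mathcal F$ by a normal program with at most $\sum_{I\in\mathcal F}|I|$ rules. They name the concise representation of antichains as an open area. Hu et al. (2025) give the corresponding construction with weights, and define the minimal solutions studied here. We know of no earlier general improvement in the order of either bound. Law et al. (2018) study the computational complexity of learning answer set programs from a given hypothesis space, which is a different question.

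### 6.2 Boolean functions with few zeros

The closest classical problem is to write a DNF for a function of $n$ variables with $m$ zeros. See Zhuravlev and Kogan (1985), Mubayi et al. (2006), and the overview by Granin and Maximov (2015). Three of our simpler ingredients have precedents:

- Proposition 3.1 adapts the method of cutting a matrix into narrow strips and grouping equal columns, which goes back to Lupanov (1956).
- Proposition 4.1 uses a layer of the cube, which is also a hard instance for DNFs (Granin and Maximov 2015, Theorem 3).
- Proposition 5.1 is an analogue of Kogan's (1987) lower bound for almost all such functions.

Our proofs do not rely on these results. A program has to derive each example without circular support, and with the right weights, and neither requirement arises for DNFs. The principal new arguments are those for Proposition 4.3 and Theorem 5.1.

## 7 Concluding Remarks

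For tasks without background knowledge and with $m=\Theta(n^a)$ examples, we have determined for every number of weights whether the bound $mn$ can be improved by more than a constant factor. With at least two weights, we have also determined the optimal order.

For ordinary programs and non-integer $a$, the exact order remains open. Our bounds differ by a factor $O(\log n\log\log n)$, or $O(\log n)$ when $a<1$. We have not classified superpolynomial $m$, and we claim no running time for the construction behind Theorem 5.1.

## References

Cholewiński, P. and Truszczyński, M. 1999. Extremal problems in logic programming and stable model computation. *Journal of Logic Programming* 38, 219–242.

Gelfond, M. and Lifschitz, V. 1988. The stable model semantics for logic programming. In *Proc. ICLP/SLP*, 1070–1080.

Granin, S. S. and Maximov, Yu. V. 2015. Complexity of disjunctive normal forms and the Shannon semi-effect in some subclasses of Boolean functions (in Russian). arXiv:1501.03444.

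Hu, H., Wang, Y., Huang, Y. and Wang, K. 2025. Inductive learning for possibilistic logic programs under stable models. arXiv:2510.07069.

Kogan, A. Yu. 1987. On lower bounds for the complexity of disjunctive normal forms of Boolean functions with a small number of zeros. *USSR Computational Mathematics and Mathematical Physics* 27(6), 175–181.

Law, M., Russo, A. and Broda, K. 2018. The complexity and generality of learning answer set programs. *Artificial Intelligence* 259, 110–146.

Lupanov, O. B. 1956. On rectifier and switching-and-rectifier schemes (in Russian). *Doklady Akademii Nauk SSSR* 111, 1171–1174.

Mubayi, D., Turán, G. and Zhao, Y. 2006. The DNF exception problem. *Theoretical Computer Science* 352, 85–96.

Nicolas, P., Garcia, L., Stéphan, I. and Lefèvre, C. 2006. Possibilistic uncertainty handling for answer set programming. *Annals of Mathematics and Artificial Intelligence* 47, 139–181.

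Zhuravlev, Yu. I. and Kogan, A. Yu. 1985. Realization of Boolean functions with a small number of zeros by disjunctive normal forms and related problems (in Russian). *Doklady Akademii Nauk SSSR* 285(4), 795–799.

## Appendix: Proofs

In asymptotic statements, $n$ is sufficiently large. Atoms not mentioned in a construction are absent from all examples.

### A.1 Proofs for Section 3

**Proof of Lemma 3.1.** Proposition 2.1 gives $E\subseteq\mathit{PSM}(H)$. Let $J\in\mathit{PSM}(H)$. If $J$ has nonempty support, its first atom in (c2) is derived by a rule with empty positive body. This rule is private for some $I\in E$, so $\operatorname{supp}J\subseteq\operatorname{supp}I$. If $J$ has empty support, the same inclusion holds for any $I\in E$. In both cases Proposition 2.2 gives $J=I$. ∎

**Proof of Lemma 3.2.** For each class $\Gamma$ and each $L\in E[C]$, choose an atom of $\Gamma$ with least weight in $L$. Let $K_\Gamma$ be the set of chosen atoms. Then $1\le|K_\Gamma|\le\min\{|\Gamma|,|E[C]|\}$.

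Call an atom a *key* if it belongs to some $K_\Gamma$ or occurs positively in $C$. Take the private rules of all entries $(I,p)$ with $I\in S$ and $p$ a key. For each other atom $p$, lying in the class $\Gamma$, take the rule
$$(p\leftarrow C,K_\Gamma,\ q).$$
The number of rules is at most (1).

The displayed rule has value 0 in examples outside $E[C]$. In $L\in E[C]$ its value is at most $\min_{b\in\Gamma}L(b)\le L(p)$, so it is sound. In $I\in S$ its value is $I(p)$, because all atoms of $K_\Gamma$ have this weight and either $q=1$ or $C=\emptyset$. Ordering the keys first gives (c2). ∎

**Proof of Proposition 3.1.** Split $E$ into at most $\lceil m/k\rceil$ groups of size at most $k$. Each group has at most $(q+1)^k$ classes. With $C=\emptyset$, the bound (1) is at most $n+k(q+1)^km\le2n$. Apply Lemma 3.1. All the steps take polynomial time. ∎

### A.2 Proofs for Section 4

**Proof of Lemma 4.1.** Suppose that $\rho$ serves all these entries. By (b1), its weight exceeds $L(p)$. By (b2), its negative body avoids $\operatorname{supp}L$. Every atom $b$ of its positive body differs from $p$ and has $I(b)\ge I(p)$ for all $I\in S$, so $L(b)>L(p)$ by (b3). Thus $v(\rho,L)>L(p)$, and $\rho$ is not sound. ∎

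**Proof of Proposition 4.1.** Let $I\ne J$ be examples containing $p$, and choose $x\in J\setminus I$. The example $L=(I\setminus\{p\})\cup\{x\}$ omits $p$ and satisfies
$$(I\cap J)\setminus\{p\}\subseteq L\subseteq I\cup J.$$
By Lemma 4.1, no sound rule serves two entries. So every solution has at least as many rules as there are entries, and the private rules attain this number. ∎

**Proof of Lemma 4.2.** Take disjoint sets of new atoms $Y_0,Y_1,\dots,Y_d$, with $|Y_0|=2\lceil\log n\rceil$ and $|Y_j|=\lceil\sqrt n\rceil$ for $j\ge1$. Choose distinct subsets $X_1,\dots,X_\ell$ of $Y_0$, each of size $\lceil\log n\rceil$. New atoms have weight 1 whenever they are present.

- The example $I_i$ equals $f_i$ on $P$. It contains $Y_0$ and all but one atom of each of $Y_1,\dots,Y_d$. Different $i$ get different $d$-tuples of omitted atoms, which is possible because $s\le n^{d/2}$.
- For $1\le c\le\ell$ and $1\le j\le d$, the example $L_{c,j}$ has weight 1 on $Z_c$ and weight 2 on $P\setminus Z_c$. Its new atoms are exactly $X_c\cup Y_j$.

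Within each of the two families, the supports are distinct and have equal size. Moreover, $I_i$ contains $Y_0$ but not $Y_j$, whereas $L_{c,j}$ contains $Y_j$ but not $Y_0$. So the examples are incomparable.

Let $S,p,Z_c$ be as in the statement. Choose $j$ such that two members of $S$ omit different atoms of $Y_j$. We check the conditions of Lemma 4.1 for $L=L_{c,j}$.

Condition (b1) holds since $L(p)=1$. Every atom of $P\cup Y_0\cup Y_j$ occurs in some $I_i$ with $i\in S$, which gives (b2). Finally, an atom $b$ as in (b3) has weight at least 2 in these examples, so it belongs to $\mathit{Dom}(S,p)\setminus\{p\}$. Hence $b\notin Z_c$ and $L(b)=2$. ∎

**Proof of Proposition 4.2.** Apply Lemma 4.2 with $|P|=n-O(\sqrt n)$, $s=m-dn$, all $f_i$ identically 2, and all singletons of $P$ as the sets $Z_c$. There are at most $m$ examples. No sound rule serves two of the $s|P|$ entries $(I_i,p)$ with $p\in P$. ∎

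**Proof of Proposition 4.3.** Put $\beta=a/100$ and $s=\lfloor m/2\rfloor$. For a small constant $0<\varepsilon<1$ to be chosen below, put
$$t=\min\{\lfloor\log q\rfloor,\lfloor\varepsilon\log n\rfloor\},\qquad N=n^{2/t},$$
$$k=\lceil(4/\beta)\ln(eN)\rceil,\qquad h=\lceil(12/\beta)\ln n\rceil.$$
Then $1\le t\le h$ and $2\le k=O((\log n)/t)$.

*Step 1: the weights.* Let $P=X_1\times\dots\times X_t$, where the sizes $|X_j|$ are powers of two whose exponents differ by at most one and sum to $\lfloor\log n\rfloor-1$. Thus $n/4\le|P|\le n/2$ and $|X_j|\le N$.

Choose independent bits $g_{ij}(x)$ for $i\le s$, $j\le t$ and $x\in X_j$, each equal to 0 with probability $\beta$. For $p=(p_1,\dots,p_t)$ define
$$f_i(p)=1+\sum_{j=1}^t2^{t-j}g_{ij}(p_j)\ \in\{1,\dots,q\}.$$

Call $(i,p)$ *typical* if at most $2\beta t$ of these $t$ bits are 0. A typical pair has $f_i(p)\ge2$. By Markov's inequality, each pair is typical with probability at least $1/2$. By the same inequality, with probability at least $1/3$, at least a quarter of all pairs are typical.

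For a $k$-set $S$ of indices and an atom $p\in P$, define
$$D_j=\{x\in X_j:g_{ij}(x)\ge g_{ij}(p_j)\text{ for all }i\in S\}.$$
Call $j$ *good* for $(S,p)$ if $g_{ij}(p_j)=1$ for at least $k/2$ indices $i\in S$.

Condition on all the bits $g_{ij}(p_j)$. The events $x\in D_j$, for good $j$ and $x\ne p_j$, are independent. There are at most $tN$ of them, and each has probability at most $e^{-\beta k/2}$. The probability that at least $h$ occur is therefore at most
$$(etN/h)^he^{-\beta kh/2}\le(eNe^{-\beta k/2})^h\le e^{-\beta kh/4}\le n^{-3k}.$$
There are at most $n^{k+1}$ pairs $(S,p)$. So we can fix the bits such that at least a quarter of the pairs $(i,p)$ are typical and
$$\sum_{j\text{ good}}(|D_j|-1)\le h\quad\text{for every }(S,p).$$

Call $(S,p)$ *typical* if $(i,p)$ is typical for all $i\in S$. In that case at most $2\beta tk$ of the relevant bits are 0, so at most $4\beta t$ coordinates are not good. The inequality of arithmetic and geometric means gives
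$$\prod_j|D_j|\le N^{4\beta t}(1+h/t)^t=n^{8\beta}(1+h/t)^t.\tag{2}$$

*Step 2: the isolating sets.* Suppose that $W_j\subseteq X_j$ and $W_j\cap D_j=\{p_j\}$ for every $j$. We claim that $Z=W_1\times\dots\times W_t$ isolates $(S,p)$.

Clearly $p\in Z$. Let $b\in\mathit{Dom}(S,p)\setminus\{p\}$, and let $j$ be the first coordinate with $b_j\ne p_j$. For each $i\in S$, the numbers $f_i(b)-1$ and $f_i(p)-1$ have the same first $j-1$ binary digits. Hence $f_i(b)\ge f_i(p)$ forces $g_{ij}(b_j)\ge g_{ij}(p_j)$. So $b_j\in D_j\setminus\{p_j\}$ and $b\notin Z$, as claimed.

Choose the sets $W_j$ independently as follows. Draw an integer $w\ge1$ with probability $1/(w(w+1))$, and then include each element of $X_j$ independently with probability $1/w$. The outcome $w=|D_j|$ alone shows that
$$\Pr[W_j\cap D_j=\{p_j\}]\ge\frac1{2|D_j|^2}\cdot\frac1{e|D_j|}\ge\frac1{6|D_j|^3}.$$
By (2), $Z$ isolates a given typical $(S,p)$ with probability at least
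$$n^{-24\beta}\big(6(1+h/t)^3\big)^{-t}.$$

The function $t\mapsto t\ln(6(1+h/t)^3)$ is increasing, and $h\le(13/\beta)\log n$. Its value is therefore at most
$$\varepsilon\log n\cdot\ln\big(6(1+13/(\beta\varepsilon))^3\big).$$
We choose $\varepsilon=\varepsilon(a)$ so small that this is at most $\beta\ln n$. The probability of isolation is then at least $n^{-25\beta}=n^{-a/4}$.

Take $\ell=\lceil n^{a/2}\rceil$ independent copies of $Z$. Since $k=O(\log n)$, we have $n^{k+1}\exp(-n^{a/4})<1$. So some outcome isolates every typical $(S,p)$.

*Step 3: counting rules.* Apply Lemma 4.2 with $d=2$. It uses at most $n$ atoms and $s+2\ell\le m$ examples. Every sound rule serves fewer than $k$ entries $(I_i,p)$ with $(i,p)$ typical. Hence
$$R(n,m,q)\ge\frac{s|P|}{4k}=\Omega\Big(\frac{mnt}{\log n}\Big),$$
which is the stated bound. ∎

**Proof of Theorem 4.1.** Let $a<1$. The lower bound is Proposition 4.3. For the upper bound, put $k=\lfloor\log(n/m)/\log(2q+2)\rfloor$. If $k\ge1$, then $k=\Theta(\log n/\log q)$ and $k\le m$, so Proposition 3.1 gives the bound. If $k=0$, then $\log q=\Omega(\log n)$, and $R^*\le mn$ suffices.

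For $a=1$, use Proposition 4.1 with $r=1$ and $\nu=\min\{m,n\}$. For $a>1$, use Proposition 4.2 with $d>2a$. In both cases the upper bound is $mn$. ∎

### A.3 Proof of Theorem 5.1

Let $q=1$ and $|E|\le m$. Call a set of $k$ examples *cheap* if it has a cover with at most $6n$ rules. It suffices to show that every $U\subseteq E$ with $|U|\ge m/k$ contains a cheap set. Indeed, we can then remove cheap sets until fewer than $m/k$ examples remain, and cover the rest by private rules. Lemma 3.1 gives a program with at most $7mn/k$ rules.

**Assume from now on that $|U|\ge m/k$ and that $U$ contains no cheap set.**

The argument uses finitely many constants, all determined by $r$. The constant $D$ is chosen last. Since $k\ge D$ and $n\ge k^{Dk}$, we may assume that $k$ exceeds each of these constants, and that every quantity $k^{O(k)}$ which occurs is at most $n^{1/100}$.

For a nonempty family $G$, a *majority set* $Z$ is a set that agrees on each atom with at least half of $G$. Put
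$$\operatorname{dev}(G)=\max_{u\in\mathcal A}|\{I\in G:u\in I\triangle Z\}|.$$
Then
$$\sum_{I\in G}|I\triangle Z|\le n\operatorname{dev}(G).\tag{3}$$
A *$c$-pair* $(C,V)$ consists of a cell $C$ and a nonempty set $V\subseteq U\cap E[C]$ with
$$|C|\le cn/k^2\qquad\text{and}\qquad|V|\ge k^{-c}|E[C]|.$$

**Lemma A.1 (Branching).** *Let $(C,V)$ be a $c$-pair with $|V|\ge8$. Let $G=E[C]$ have majority set $Z$, and suppose that $\operatorname{dev}(G)\le k^c|G|/n$. Then there are at least $n/k^{2c+1}$ atoms $u$, with pairwise disjoint sets $V_u\subseteq V$, such that*

1. *$|V_u|\ge|V|/(8n)$;*
2. *$u\in I\triangle Z$ and $|I\triangle Z|\le2k^{2c}$ for all $I\in V_u$;*
3. *$(C_u,V_u)$ is a $(2c+1)$-pair, where $C_u$ extends $C$ by the literal on $u$ that $Z$ falsifies.*

*Proof.* By (3), at most half of the members of $V$ are at distance more than $2k^{2c}$ from $Z$. Discard them, and discard $Z$ if it belongs to $V$. Assign each remaining $I$ to one atom $u\in I\triangle Z$, and let $V_u$ be the set of examples assigned to $u$. Discard every $V_u$ of size less than $|V|/(8n)$.

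At least $|V|/4$ examples remain. Each remaining set satisfies
$$\frac{|V|}{8n}\le|V_u|\le|E[C_u]|\le\operatorname{dev}(G)\le\frac{k^{2c}|V|}n.$$
Since $k\ge8$, this gives both the number of atoms and the density required in item 3. ∎

**Lemma A.2 (Localisation).** *For every $c$ there is a constant $c'$ with the following property. For every $c$-pair $(C,V)$ and every $M$ with $1\le M\le|E[C]|$, there is a $c'$-pair $(C',V')$ with*
$$V'\subseteq V,\qquad\operatorname{dev}(E[C'])<M,\qquad|V'|\ge M/k^{c'}.$$

*Proof.* We modify the pair repeatedly, writing $G=E[C]$ for the current cell $C$. Put $\sigma=1/\ln n$ and
$$\Phi=|V|/|G|^{1+\sigma}.$$
Since $1\le|G|\le n^{r+1}$, we have
$$e^{-(r+1)}|V|/|G|\le\Phi\le|V|/|G|\le1.$$
While $\operatorname{dev}(G)\ge M$, perform one of the following steps.

*Splitting.* Suppose that $x=\operatorname{dev}(G)/|G|\ge k^3/n$. Note that $x\le1/2$. Split $G$ into $G_0,G_1$ according to an atom attaining $\operatorname{dev}(G)$. Using $1-e^{-y}\ge y/2$ for $0\le y\le1$ and the concavity of $x\ln(1/x)$, we get
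$$x(1-x^\sigma)\ge\tfrac12\sigma x\ln(1/x)\ge\frac{k^3}{4n}.$$
Consequently
$$|G_0|^{1+\sigma}+|G_1|^{1+\sigma}\le(x^{1+\sigma}+1-x)|G|^{1+\sigma}\le\Big(1-\frac{k^3}{4n}\Big)|G|^{1+\sigma}.$$
The sets $V\cap G_0$ and $V\cap G_1$ partition $V$. So passing to one of the two halves multiplies $\Phi$ by at least $1+k^3/(4n)$. We pass to that half, adding one literal to $C$.

A run of splittings that starts at an $O(1)$-pair starts with $\Phi\ge k^{-O(1)}$. It therefore has $O(nk^{-3}\log k)=O(n/k^2)$ steps, and it passes only through $O(1)$-pairs.

*Branching.* Otherwise $M\le\operatorname{dev}(G)<k^3|G|/n$. Then $|G|>nM/k^3$, so $|V|\ge8$, and Lemma A.1 applies with a constant at least 3. Pass to any of the pairs $(C_u,V_u)$.

This step multiplies $|G|$ by at most $k^3/n\le n^{-1/2}$, so it occurs at most $2r+2$ times.

It follows that the process stops, and that all its pairs are $O(1)$-pairs, with a constant independent of $M$. Initially, and after a splitting, we have $|G|\ge M$. After a branching, the new set has size at least $|V|/(8n)\ge M/k^{O(1)}$. In every case the final set has at least $M/k^{O(1)}$ members. ∎

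**Lemma A.3 (Sharing between stars).** *Let $0\le j\le r$, let $t$ be an integer with $k\le t\le k^{O(1)}$, and put $K=t^3$. Suppose that $|C|\le n/k$ and that $U\cap E[C]$ contains $K$ disjoint $(j,t)$-stars. Then neither of the following holds:*

*(A) $|E[C]|\le n^{j+1/2}$;*

*(B) $|E[C]|\le n^{j+1}/t^{4j+5}$, and all $K$ centres are within distance $n^{2/3}$ of one set $Z$.*

*Proof.* In each case we find a cheap set.

*Forming groups.* In case (B), let $Y$ be the set of atoms on which all centres agree with $Z$, so that $|\mathcal A\setminus Y|\le Kn^{2/3}$. Discard the examples whose labels are not contained in $Y$. Each star loses at most $Kn^{j-1/3}\le n^j/(2t)$ examples. In case (A), discard nothing.

Sort the remaining examples by the pair $(T,X\cap T)$, where $T$ is the label and $X$ is the centre of the star. There are at most $(2n)^j$ such pairs. Cut the examples belonging to each pair into groups of exactly $k$, ignoring remainders. The number of groups is at least
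$$\frac1k\Big(\frac{Kn^j}{2t}-k(2n)^j\Big)\ge n^j.$$

The members of a group $S$ have a common label $T_S$ and come from $k$ different stars. In case (A), let $Y_S$ be the set of atoms on which these $k$ centres agree. In case (B), let $Y_S=Y$. In both cases $T_S\subseteq Y_S$. Let $X_S$ be the common intersection of the $k$ centres with $Y_S$.

Let $\lambda$ be the number of distinct pairs $(Y_S,X_S)$. Then $\lambda\le K^k\le n^{1/10}$ in case (A), and $\lambda=1$ in case (B).

*Separating a group from the other examples.* Let $W$ consist of $w=\lceil n/t^3\rceil$ atoms drawn independently and uniformly. Let $N_S$ be the number of examples $L\in E[C]$ that
$$\text{agree with }X_S\text{ on }W\cap Y_S\text{ and differ from }X_S\text{ on every atom of }T_S.\tag{4}$$

Fix a pair $(Y_S,X_S)$ and an example $L$, and let $\delta=|(L\triangle X_S)\cap Y_S|$. The first condition in (4) has probability $(1-\delta/n)^w\le e^{-\delta/t^3}$. The second holds for at most $\delta^j$ labels, and each label belongs to at most $K$ groups. With the convention $0^0=1$, we have $\delta^je^{-\delta/t^3}\le(jt^3)^j\le t^{4j}$. Therefore
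$$\sum_S\mathbb E[N_S]\le\lambda t^{4j+3}|E[C]|.$$
Choose a group $S$ with least $\mathbb E[N_S]$.

The members of $S$ differ from their own centres on at most $kt$ atoms in total. With probability at least $1-wkt/n\ge1/2$, the set $W$ avoids all these atoms. So we can fix such a $W$ with
$$N_S\le2\lambda t^{4j+3}|E[C]|/n^j.$$
For this $W$, all members of $S$ satisfy (4). Let $C_S$ extend $C$ by the literals expressing (4). Then
$$S\subseteq E[C_S],\qquad|E[C_S]|=N_S,\qquad|C_S|\le n/k+w+j\le2n/k.$$

*Counting rules.* In case (A), $N_S\le n^{7/10}$, and there are at most $2^k\le n^{1/10}$ $S$-classes.

In case (B), $N_S\le2n/t^2\le n/k$. The members of $S$ agree with one another outside a set of at most $Kn^{2/3}+kt\le n/k$ atoms. The atoms on which they agree form at most two classes.

In both cases the sum in (1) is at most $3n/k$. Lemma 3.2 gives a cover of $S$ with at most $n+k(2n/k+3n/k)=6n$ rules, contrary to our assumption. ∎

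**Lemma A.4 (Existence of stars).** *For $0\le j\le r+1$ and every $c$, there is a constant $c'$ with the following property. If $(C,V)$ is a $c$-pair and $|V|\ge k^{c'}n^{j-1}$, then $V$ contains a $(j,k^{c'})$-star.*

*Proof.* We use induction on $j$, taking all constants to be positive integers. For $j=0$, take one example, with itself as the centre and the empty label.

Assume the claim for some $j\le r$, and let $(C,V)$ be a $c$-pair with $|V|\ge k^{c'}n^j$, where $c'$ will be sufficiently large. Let $c_1$ be the constant that Lemma A.2 gives for $c$. Let $c_2$ be the constant that the induction hypothesis gives for $c_1+1$. Put
$$t=k^{c_2},\qquad K=t^3,\qquad M=k^{c_1}t^4n^j.$$
We take $c'\ge c_1+4c_2$, so that $M\le|V|$. Lemma A.2 gives a $c_1$-pair $(C',V')$ with $V'\subseteq V$ such that, for $G=E[C']$,
$$\operatorname{dev}(G)<M\qquad\text{and}\qquad|V'|\ge t^4n^j.$$
Let $Z$ be a majority set of $G$.

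*The family $G$ is large.* If $|G|\le n^{j+1/2}$, put $V''=V'$. Otherwise let $V''$ consist of the members of $V'$ within distance $n^{2/3}/2$ of $Z$. In the latter case (3) gives
$$|V'\setminus V''|\le2n^{1/3}M\le|V'|/4,$$
because $|V'|>k^{-c_1}n^{j+1/2}$.

Any $K$ stars with parameters $(j,t)$ have at most $Kn^j\le|V'|/4$ members in total. Every subset of $V'$ with at least $|V'|/2$ members forms a $(c_1+1)$-pair with $C'$, and is large enough for the induction hypothesis. So we can remove $K$ disjoint $(j,t)$-stars from $V''$, one after another.

Lemma A.3 rules out (A), so $|G|>n^{j+1/2}$. The centres are then within distance $n^{2/3}/2+t\le n^{2/3}$ of $Z$. The same lemma rules out (B), and hence
$$|G|>n^{j+1}/t^{4j+5}.$$

*Building the next star.* We now have $\operatorname{dev}(G)<M\le k^{O(1)}|G|/n$. Lemma A.1 gives at least $n/k^{O(1)}$ atoms $u$, with disjoint sets $V_u\subseteq V'$ of size at least $n^j/k^{O(1)}$, each forming an $O(1)$-pair. These sets are large enough for the induction hypothesis. So each $V_u$ contains a $(j,t')$-star, where $t'=k^{O(1)}$.

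Let $X_u$ be its centre. Every member of the star is within distance $k^{O(1)}$ of both $X_u$ and $Z$, so $|X_u\triangle Z|\le k^{O(1)}$. Discard the labels that meet $(X_u\triangle Z)\cup\{u\}$. There are at most $k^{O(1)}n^{j-1}\le n^j/(2t')$ of them. For each remaining label $T$, the set $T\cup\{u\}$ has size $j+1$, and
$$T\cup\{u\}\subseteq I_T\triangle Z,\qquad|I_T\triangle Z|\le k^{O(1)}.$$

Different pairs $(u,T)$ give different examples, and each $(j+1)$-set arises from at most $j+1$ pairs. We thus obtain at least $n^{j+1}/k^{O(1)}$ distinct labels with distinct examples. For sufficiently large $c'$, they include a $(j+1,k^{c'})$-star with centre $Z$. ∎

**Completion of the proof of Theorem 5.1.** The pair $(\emptyset,U)$ is a 1-pair, and $|U|\ge k^{D-1}n^r$. Let $c'$ be the constant of Lemma A.4 for $j=r+1$ and $c=1$. For $D\ge c'+1$, that lemma gives at least $n^{r+1}/k^{c'}$ distinct examples. This contradicts $m\le n^{r+1}/k^D$. Hence $U$ contains a cheap set. ∎

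### A.4 Remaining proofs for Section 5

**Proof of Proposition 5.1.** Choose $m$ subsets of $\mathcal A$ independently and uniformly. With probability $1-o(1)$ they are pairwise incomparable and have at least $mn/3$ entries. Put
$$h=\lceil4\log m\rceil,\qquad k=\lceil(h+2)\log(2n+1)\rceil.$$
The probability that some $k$ of the sets agree on some $h$ atoms is at most $m^kn^h2^{-(k-1)h}=o(1)$.

Next fix an atom $p$ and a body with fewer than $h$ literals that does not mention $p$. Condition on the values of all other atoms. The probability that at least $k$ sets satisfy the body, and all sets satisfying it contain $p$, is at most $2^{-k}$. The union bound over $p$ and the body is $n(2n+1)^h2^{-k}=o(1)$.

Fix an outcome that avoids all these bad events. A rule serving $k$ entries does not mention its head in its body. The $k$ examples agree on all atoms of the body, so it has fewer than $h$ literals. Such a rule cannot be sound. Therefore $\mathit{opt}(E)\ge mn/(3k)$. ∎

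**Proof of Corollary 5.1.** If $a=r$ is an integer, apply Proposition 4.1 with $\nu=\min\{n,\lfloor m^{1/r}\rfloor\}$. There are $\binom\nu r\le m$ examples, and they need $\Omega(n^{r+1})=\Omega(mn)$ rules.

Otherwise apply Theorem 5.1 with $r=\lfloor a\rfloor$ and $k=\lfloor\log n/(D\log\log n)\rfloor$. The lower bound is Proposition 5.1. For $a<1$, the better upper bound is Proposition 3.1 with $k=\lfloor\frac12\log(n/m)\rfloor$. ∎

**Proof of Corollary 5.2.** Let $q=1$. If the minimum in item 1 is bounded, then so are the minimising integers $r$, and the layers in the previous proof give $\Omega(mn)$.

If it is unbounded, there are a subsequence and a fixed integer $r\ge0$ along which both $m/n^r$ and $n^{r+1}/m$ tend to infinity. For $r=0$ this uses $m\to\infty$. Theorem 5.1 eventually applies for every fixed $k\ge D$, so $R^*/(mn)\to0$ along the subsequence.

Now let $q\ge2$, and fix $d\ge2$ with $m\le n^{d/2}$. Suppose that $m=\Omega(n)$. When $m\ge2dn$, Proposition 4.2 gives $\Omega(mn)$. When $m<2dn$, so does Proposition 4.1 with $r=1$ and $\nu=\min\{m,n\}$.

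If instead $m/n\to0$ along a subsequence, then Proposition 3.1 eventually gives $R^*\le4mn/k$ for every fixed $k$. So $R^*/(mn)\to0$ along that subsequence. ∎
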